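# A Short Proof of Global Convergence of the SQP Method for Nonlinear Second-Order Cone Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato and Fukushima introduced a sequential quadratic programming (SQP) method for nonlinear second-order cone programs, with an Armijo line search on the $l_1$-penalty function. Suppose that the subproblems have solutions with Lagrange multipliers, that the primal-dual iterates are bounded, and that the Hessian approximations are bounded and uniformly positive definite. Their global convergence theorem states that every accumulation point then satisfies the Karush-Kuhn-Tucker conditions. We give a short, self-contained proof of this theorem. Writing the penalty function as a maximum of Lagrangians, we show by one first-order expansion that the line search terminates. The same lemma, applied at an accumulation point, proves the theorem. No directional derivative of the penalty function, case analysis on the cone, or second-order estimate is needed. The proof covers any number of cones, requires only continuously differentiable data, and does not use the boundedness of the primal iterates.

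## 1 Introduction

The nonlinear second-order cone program (NSOCP) contains both the linear second-order cone program [1] and the ordinary nonlinear program. For the latter, Han [7] made the sequential quadratic programming (SQP) method globally convergent by a line search on an exact penalty function. Correa and Ramírez [4] carried this approach over to semidefinite constraints. The method for NSOCP is due to Kato [8] and Kato and Fukushima [9]. Later, Okuno, Yasuda and Hayashi [10] gave a trust region method, and Andreani et al. [2] studied the method of [9] under constraint qualifications in place of bounded multipliers.

The main result of [8] is its Theorem 1, on global convergence. The proof is written for one cone and rests on four lemmas. It computes the directional derivative of the cone penalty in four cases and estimates it in five. It then distinguishes whether or not the step sizes tend to zero. A shorter route, familiar from related methods, uses the convexity of the measure of constraint violation; see Burke and Han [3] and, for semidefinite constraints, Fu and Chen [6]. In [6], this is followed by a second-order estimate, uniform over the iterates, which bounds the step sizes from below.

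In this paper, we derive the theorem from a single lemma, the one needed in any case to show that the line search terminates. The tools are classical. Treating an exact penalty term as a maximum of linear functions of the constraints is standard in nonsmooth optimization [5, Chapter 14]. Passing to a limiting subproblem goes back to Han [7]. The observation that a decrease at one point persists at nearby points underlies Polak's convergence theory [11]. Our contribution is to combine these tools so that neither the nonsmooth calculus nor the uniform estimates are needed. No result of the cited works is used in the proof. The separate result of [8] on the local rate of convergence is not treated here.

Section 2 states the problem. Subsection 3.1 recalls the algorithm, and Subsection 3.2 contains the whole proof. Section 4 compares it with the earlier arguments.

We use the following notation. A vector $v\in\Re^p$ is split as $v=(v_0,\bar v)\in\Re\times\Re^{p-1}$, and $K^p:=\{v\in\Re^p\mid v_0\ge\|\bar v\|\}$, where $\|\cdot\|$ is the Euclidean norm. When $p=1$, we read $\|\bar v\|$ as $0$. The transposed Jacobian of a mapping $c$ is written $\nabla c$.

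## 2 Nonlinear Second-Order Cone Program

Let $f:\Re^n\to\Re$, $g:\Re^n\to\Re^m$ and $h_j:\Re^n\to\Re^{l_j}$ $(j=1,\dots,s)$ be continuously differentiable. With $h:=(h_1,\dots,h_s)$ and $K:=K^{l_1}\times\cdots\times K^{l_s}$, the problem is

$$
\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad h(x)\in K. \tag{1}
$$

We collect the constraints in $c:=(g,h)$ and their multipliers in $y=(\lambda,\mu)$, where $\mu=(\mu_1,\dots,\mu_s)$. Put

$$
C:=\{0\}\times K,\qquad D:=\Re^m\times K,\qquad L(x,y):=f(x)-y^Tc(x).
$$

The sets $C$ and $D$ are closed. For $u,v\in K^p$, the Cauchy-Schwarz inequality gives $u^Tv\ge u_0v_0-\|\bar u\|\|\bar v\|\ge0$. Hence

$$
z^Tw\ge0\qquad\text{for all } z\in D,\ w\in C. \tag{2}
$$

In this notation, the Karush-Kuhn-Tucker (KKT) conditions for (1) read

$$
\nabla_xL(x,y)=0,\qquad c(x)\in C,\qquad y\in D,\qquad y^Tc(x)=0. \tag{3}
$$

The last equation is equivalent to $\mu_j^Th_j(x)=0$ for every $j$, because these terms are nonnegative.

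## 3 Sequential Quadratic Programming Algorithm for NSOCP

### 3.1 Algorithm

Given a point $x$ and a symmetric positive definite matrix $M$, the search direction $d$ solves the subproblem

$$
\min\ \nabla f(x)^Td+\tfrac12d^TMd\quad\text{s.t.}\quad c(x)+\nabla c(x)^Td\in C. \tag{4}
$$

Its KKT conditions are

$$
Md=-\nabla_xL(x,y),\qquad w:=c(x)+\nabla c(x)^Td\in C,\qquad y\in D,\qquad y^Tw=0. \tag{5}
$$

For $d=0$, these are exactly the conditions (3). Progress is measured by the penalty function

$$
P_\alpha(x):=f(x)+\alpha\sum_{i=1}^m|g_i(x)|+\alpha\sum_{j=1}^s\max\{0,\|\bar h_j(x)\|-h_{j0}(x)\},
$$

and the size of a multiplier $y\in D$ by

$$
\nu(y):=\max\{|\lambda_1|,\dots,|\lambda_m|,\mu_{10},\dots,\mu_{s0}\}.
$$

The method of [8] is as follows.

**Algorithm 1**

**Step 0** *Fix $x^0\in\Re^n$, $\alpha_0>0$, $\tau>0$ and $\sigma,\beta\in(0,1)$. Let $k:=0$.*

**Step 1** *Select a symmetric positive definite matrix $M_k$, and compute $(d^k,y^k)$ such that $(x^k,d^k,y^k,M_k)$ satisfies* (5). *Stop if $d^k=0$.*

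**Step 2** *Let $\alpha_{k+1}:=\alpha_k$ if $\nu(y^k)\le\alpha_k$, and $\alpha_{k+1}:=\nu(y^k)+\tau$ otherwise.*

**Step 3** *Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that*

$$
P_{\alpha_{k+1}}(x^k)-P_{\alpha_{k+1}}(x^k+td^k)\ge\sigma t\,(d^k)^TM_kd^k. \tag{6}
$$

**Step 4** *Let $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.*

### 3.2 Global Convergence

We work under the following assumptions.

**(A.1)** At each iteration, a pair $(d^k,y^k)$ as required in Step 1 exists.

**(A.2)** The multiplier sequence $\{y^k\}$ is bounded.

**(A.3)** There are $\gamma,\Gamma>0$ such that $\gamma\|v\|^2\le v^TM_kv\le\Gamma\|v\|^2$ for all $v\in\Re^n$ and all $k$.

These are the hypotheses of [8, Theorem 1], except that there $\{x^k\}$ is also assumed bounded and $f,g,h$ are twice continuously differentiable.

Our starting point is the formula

$$
P_\alpha(x)=\max_{z\in Y_\alpha}L(x,z),\qquad\text{where } Y_\alpha:=\{z\in D\mid\nu(z)\le\alpha\}. \tag{7}
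$$

To verify it, write $z=(\lambda,\mu)$ and maximize block by block. The maximum of $-\lambda_ig_i(x)$ over $|\lambda_i|\le\alpha$ is $\alpha|g_i(x)|$. For fixed $\mu_{j0}$, the maximum of $-\mu_j^Th_j(x)$ over $\|\bar\mu_j\|\le\mu_{j0}$ is $\mu_{j0}(\|\bar h_j(x)\|-h_{j0}(x))$. Maximizing this over $0\le\mu_{j0}\le\alpha$ gives the $j$th cone term of $P_\alpha$.

The next lemma says that short steps pass the Armijo test strictly. It applies to any solution of (5), whether or not the algorithm generated it.

**Lemma 1** *Let $(x,d,y,M)$ satisfy* (5), *with $d^TMd>0$ and $\nu(y)\le\alpha$. Then, for all sufficiently small $t>0$,*

$$
P_\alpha(x)-P_\alpha(x+td)>\sigma t\,d^TMd. \tag{8}
$$

**Proof** For $z\in Y_\alpha$, consider the linearized Lagrangian

$$
\ell(z):=L(x,z)+\nabla_xL(x,z)^Td=f(x)+\nabla f(x)^Td-z^Tw.
$$

By (2) and (5), we have $z^Tw\ge0=y^Tw$. Using the first equation of (5) and then (7), we get

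$$
\ell(z)\le\ell(y)=L(x,y)-d^TMd\le P_\alpha(x)-d^TMd.
$$

Since also $L(x,z)\le P_\alpha(x)$, a first-order expansion gives, for $0<t\le1$,

$$
L(x+td,z)=(1-t)L(x,z)+t\,\ell(z)+o(t)\le P_\alpha(x)-t\,d^TMd+o(t).
$$

The remainder is that of $f$ minus $z^T$ times that of $c$, so it is $o(t)$ uniformly on the bounded set $Y_\alpha$. Maximizing over $z\in Y_\alpha$ yields $P_\alpha(x+td)\le P_\alpha(x)-t\,d^TMd+o(t)$, and (8) follows because $\sigma<1$. ∎

Step 2 ensures that $\nu(y^k)\le\alpha_{k+1}$, so Lemma 1 shows that $t_k$ exists. Thus Algorithm 1 is well defined under (A.1). If it stops, then $(x^k,y^k)$ satisfies (3). It remains to treat an infinite sequence.

**Theorem 1** *Let $\{(x^k,y^k)\}$ be an infinite sequence generated by Algorithm* 1, *and let* (A.1)–(A.3) *hold. Then every accumulation point $(x^*,y^*)$ of this sequence satisfies the KKT conditions* (3).

**Proof** The penalty parameter changes only while it is below $\sup_k\nu(y^k)<\infty$, and each change raises it by at least $\tau$. Hence there is an $\alpha$ with $\alpha_k=\alpha$ and $\nu(y^k)\le\alpha$ for all large $k$. From then on, $P_\alpha(x^k)$ decreases by (6). It has a subsequence tending to $P_\alpha(x^*)$, so it converges, and (6) gives

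$$
t_k\,(d^k)^TM_kd^k\to0. \tag{9}
$$

By (A.3), there is a subsequence along which $(x^k,y^k,M_k)\to(x^*,y^*,M_*)$ with $M_*$ positive definite. Along it, $d^k=-M_k^{-1}\nabla_xL(x^k,y^k)$ converges to some $d^*$. Since $C$ and $D$ are closed, $(x^*,d^*,y^*,M_*)$ satisfies (5). Moreover, $\nu(y^*)\le\alpha$.

Suppose that $d^*\ne0$. By Lemma 1, we can fix $t\in\{1,\beta,\beta^2,\dots\}$ such that (8) holds at $(x,d,M)=(x^*,d^*,M_*)$. Both sides of this strict inequality are continuous in $(x,d,M)$, so the same $t$ satisfies (6) for all large $k$ in the subsequence. For these $k$, we have $t_k\ge t$, while $(d^k)^TM_kd^k\to(d^*)^TM_*d^*>0$. This contradicts (9). Therefore $d^*=0$, and (5) reduces to (3). ∎

If $\{x^k\}$ is bounded as well, then every subsequence contains a further subsequence of the kind used in the proof. In that case $d^k\to0$ along the whole sequence, as is also asserted in [8].

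## 4 Concluding remarks

We have proved the global convergence theorem of [8] under (A.1)–(A.3), for any number of cones and continuously differentiable data.

The natural benchmark is the convexity argument mentioned in Section 1 (see [6, Lemmas 1, 7 and 8] for a semidefinite version). Adapted to Algorithm 1, it has four ingredients:

1. the convexity and Lipschitz continuity of the penalty term as a function of $c$;
2. a bound on $-y^Tc(x)$ by the penalty term;
3. a bound on the directions, and a second-order Taylor estimate valid at all iterates;
4. a lower bound on the step sizes, computed from that estimate.

Formula (7), whose verification costs about as much as the second ingredient alone, replaces the first two. The last two are replaced by reusing Lemma 1 at the limit, where continuity for one fixed step size suffices.

Working at the limit also avoids a delicate point. The proof in [8] uses the expansion $P_\alpha(x+td)=P_\alpha(x)+tP_\alpha'(x;d)+o(t)$ while $x$ and $t$ vary together, but this expansion is not uniform in $x$. For example, take $f(x)=-x$, $h(x)=x$, $K=K^1$ and $M=1$. At $x=-t/2$ with $0<t\le1$, subproblem (4) gives $d=1$, and the remainder equals $\alpha t/2$. That step therefore needs a further argument. Our proof expands only smooth functions, and only at a fixed point.

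Finally, the shape of the cone entered only through (2), (7) and the boundedness of $Y_\alpha$. The proof therefore applies unchanged to a semidefinite constraint $H(x)\succeq0$. One replaces $\mu_{j0}$ by the trace of the multiplier, and the cone term of $P_\alpha$ by $\alpha\max\{0,-\lambda_{\min}(H(x))\}$.
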